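# Lows and highs suffice: model-free estimation of variances and covariances from range-measured returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-measured returns keep the daily [low, high] interval of a log price and discard the opening and closing prices. From these intervals alone we construct a recursive estimator of quadratic variation. Up to two boundary terms, it is unbiased for every martingale that is continuous during trading hours, and it includes the overnight variation. If overnight moves are not of larger order than daily ranges, its mean squared error is at most a constant multiple of that of the realized variance of closing prices, with no assumption on volatility. When volatility varies slowly and the price is still overnight, the ratio can be brought below one third. The same method estimates the covariation of two assets from their separate intervals at the root-$n$ rate. We also determine the form of every continuous unbiased estimator, and prove that no average of a continuous function of finitely many consecutive range-measured returns is consistent for all continuous martingales.

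## 1 Introduction

Volatility is usually measured from closing prices, for a reason that needs no model: the squared increment of a martingale is unbiased for its quadratic variation. Sun, Lian, Lu, Loveland and Blackhurst [17] proposed to do without the close. They form the Minkowski difference of two consecutive [low, high] intervals and fit an interval-valued GARCH (Int-GARCH) model to the resulting range-measured returns. Their forecasts compare well with those of GARCH, and they leave the theoretical comparison open.

Behind that comparison lies a more basic question. Do the intervals determine the variance of the price as reliably as the closes do, when the behaviour of the price within the day is unknown? The obvious statistics suggest that they do not. The expected squared range is not a fixed multiple of the variance, and it misses whatever happens overnight. Differences of mid-ranges are autocorrelated even for Brownian motion [5]. Sampling the mid-ranges sparsely reduces the resulting bias, but gives up the root-$n$ rate.

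Range-based estimation has a long history ([13], [7], [15], [18], [4]), mostly under constant volatility within the day. The realized range ([3], [10]) allows a stochastic volatility, in a limit where it becomes constant over each sampling interval. The overnight correction in [18] uses opening and closing prices. For covariances, [2] needs the range of a cross rate. Rogers and Zhou [16] avoid this by using opens and closes of Brownian prices, and their quadratic estimator is exactly unbiased at correlations $0$ and $\pm1$. We know of no earlier estimator that uses only the intervals and attains the root-$n$ rate for general martingales.

Our construction rests on one observation. An order placed in advance at the level $z$ is filled during the day exactly when $z$ lies in that day's interval. The intervals therefore reveal the position and the cash account of any strategy made of such orders. Consider a strategy whose position $b_t$ follows the price. Its gains are a martingale, and Itô's formula turns them into an unbiased estimate of variance. In the simplest version, let $I_t$ be the interval of day $t$ and $R_t$ its length. Move $b_{t-1}$ towards the center of $I_t$, by at most $R_t/2$, to obtain $b_t$. Then record

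$$v_t=\tfrac14R_t^2+R_t\operatorname{dist}(b_{t-1},I_t).\tag{1}$$

The sum of the $v_t$ estimates the total quadratic variation.

Within one day, the gains of these strategies are the martingales of Azéma and Yor [1], which were characterized in [12] and [11]. Dupire has argued in lectures for high-low volatility estimates that can be traded, and prices sampled at hitting times are used in [6] and [14]. What we add is a way to chain such strategies across days without ever learning an open or a close, together with the resulting risk theory.

We obtain five results. The estimator is unbiased up to boundary terms, with risk at most a constant multiple of that of closing prices (Theorem 1). The method extends to covariances (Theorem 2). In standard stochastic volatility models without overnight moves, the estimator can be made more than three times as efficient as closing prices (Theorem 3). Every continuous unbiased estimator comes from resting orders (Theorem 4). No estimator with a fixed window can replace the recursion (Theorem 5).

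Section 2 fixes the setting, and Section 3 presents the estimators and their risk bounds. Efficiency is treated in Section 4 and the two converse results in Section 5. Section 6 concludes. All proofs and lemmas are in the Appendix.

## 2 Preliminaries of range-measured returns

Day $t$ is the time interval $[t-1,t]$. Its first half is the *night* and its second half is the *session*. Session $0$, namely $[-\frac12,0]$, serves to start the recursions.

**Definition 1.** A *price martingale* is a càdlàg martingale $X$ on $[-\frac12,n]$ with $EX_n^4<\infty$ whose restriction to each session is continuous. It is *night-free* if it is constant on each night.

The filtration $(\mathcal F_u)$ satisfies the usual conditions and is otherwise arbitrary. We write $E_t=E(\cdot\mid\mathcal F_t)$. The data are the intervals

$$I_t=[L_t,H_t]=\{X_u:\ t-\tfrac12\le u\le t\},$$

with centers $m_t$ and lengths $R_t$. The range-measured return of [17] is

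$$r_t=[L_t-H_{t-1},\,H_t-L_{t-1}].$$

It has center $\lambda_t=m_t-m_{t-1}$ and radius $\delta_t=(R_t+R_{t-1})/2$. Thus $R_0,r_1,\dots,r_n$ determine the intervals up to a common translation, and the estimators $\hat V_n$ and $\hat C_n$ below are functions of such data.

The target and the benchmark are

$$V_n=[X]_n-[X]_0,\qquad RV_n=\sum_{t=1}^n(X_t-X_{t-1})^2 .$$

Let $G_t=\sup_{t-1\le u\le t-1/2}|X_u-X_{t-1}|$ be the overnight movement. Our risk bound requires that, for some constant $\Gamma$,

$$E_{t-1}G_t^4\le(\Gamma\,E_{t-1}R_t)^4,\qquad t=1,\dots,n.\tag{N}$$

Every night-free price martingale satisfies (N) with $\Gamma=0$.

**Remark 1.** The lengths $R_t$ alone do not identify the variance. In each session, run a Brownian motion until its range reaches an independent level distributed as the range of a standard Brownian motion on $[0,1]$. The expected time to reach range $x$ is $x^2/2$. The resulting price has the same law of $(R_t)$ as a standard Brownian price, but its daily variance is $2\ln2$ instead of $1$.

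**Remark 2.** We do not assume the Int-GARCH equations. Every price satisfies $\delta_t\le\delta_{t-1}+\delta_{t+1}$, and the Gamma innovations of that model violate this inequality with positive probability.

## 3 The estimator

### 3.1 Specification

A *schedule* is a uniformly bounded, jointly measurable family of functions $\mu_t(z)$, with $\mu_t$ known at time $t-1$. It stands for an order to buy $\mu_t(z)\,dz$ units the first time session $t$ visits the level $z$. Put $b_0=m_0$ and

$$b_t=b_{t-1}+\int_{I_t}\mu_t(z)\,dz,\qquad v_t=2\int_{I_t}(z-b_{t-1})\mu_t(z)\,dz-(b_t-b_{t-1})^2.\tag{2}$$

The estimator is $\hat V_n=\sum_{t=1}^nv_t$.

Fix $M>0$ and an integer $k\ge0$, and let $\psi(x)=\max(-M,\min(x,M))$. We use the schedule

$$\mu_t(z)=\psi\Big(\frac{z-b_{t-1}}{s_t}\Big),\qquad s_t=\frac4{5k}\sum_{j=1}^kR_{t-j}.\tag{3}$$

Here $R_j=0$ for $j<0$, and $s_t=0$ if $k=0$. When $s_t=0$ we read (3) as $\mu_t(z)=M\operatorname{sign}(z-b_{t-1})$. The choice $k=0$, $M=\frac12$ gives the nonnegative, tuning-free estimator (1).

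### 3.2 Unbiasedness and risk

Extend $b$ to continuous time by filling each order when its level is first visited, and let $Y=X-b$ be the tracking error.

**Theorem 1.** *Let $X$ be a price martingale.*

*(i) For every schedule,*

$$\hat V_n+Y_n^2-Y_0^2=V_n+2\int_0^nY_{u-}\,dX_u ,\tag{4}$$

*and the integral is a square-integrable martingale. In particular, the left side is unbiased for $V_n$.*

*(ii) Use the schedule (3) and assume (N). There are constants $K_1,K_2$, depending only on $M$ and $\Gamma$, such that for all $n$ and $k$*

$$E(\hat V_n-V_n)^2\le K_1\sum_{t=0}^nER_t^4\le K_2\big\{E(RV_n-V_n)^2+ER_0^4\big\}.$$

*The same bounds hold with the left side of (4) in place of $\hat V_n$.*

Exact unbiasedness thus costs two closing prices, the first and the last, however long the sample. The estimator $\hat V_n$ itself uses none.

If $\sup_tER_t^4<\infty$, then $(\hat V_n-V_n)/n$ is of order $n^{-1/2}$ in $L^2$. This rate is optimal, because the Fisher information per day is finite even for Brownian motion with opens and closes observed [9]. The volatility may be rough, may vanish, and may react to the price within the day.

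### 3.3 Covariation

Let $X$ and $X'$ be price martingales in the same filtration. Primes refer to the second asset. We hold a position $a$ in $X'$ that follows $X$, and a position $a'$ in $X$ that follows $X'$. Start from $a_0=m_0$ and $a_0'=m_0'$, and set

$$e_t=\operatorname{sign}(m_{t-1}-a_{t-1}),\qquad a_t=a_{t-1}+e_tR_t',$$

$$e_t'=\operatorname{sign}(m_{t-1}'-a_{t-1}'),\qquad a_t'=a_{t-1}'+e_t'R_t .$$

Define

$$\hat C_n=\sum_{t=1}^n\big\{e_tR_t'(m_t'-a_{t-1}')+e_t'R_t(m_t-a_{t-1})-e_te_t'R_tR_t'\big\}.$$

Write $U=X-a$, $U'=X'-a'$ and $C_n=[X,X']_n-[X,X']_0$.

**Theorem 2.** *For all price martingales $X,X'$, the statistic $\hat C_n+U_nU_n'-U_0U_0'$ is unbiased for $C_n$. If in addition*

$$E_{t-1}\big(G_t^4+G_t'^4+R_t^4+R_t'^4\big)\le\big(\Gamma\min\{E_{t-1}R_t,\,E_{t-1}R_t'\}\big)^4\tag{5}$$

*for all $t$, then, with $K$ depending only on $\Gamma$,*

$$E(\hat C_n-C_n)^2\le K\sum_{t=0}^nE(R_t^4+R_t'^4).$$

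Condition (5) says that the two assets are comparably active. By the Burkholder–Davis–Gundy (BDG) inequalities, it holds for Itô martingales whose spot volatilities on day $t$ lie between fixed positive multiples of one $\mathcal F_{t-1}$-measurable scale. The correlation is unrestricted.

## 4 Efficiency under stochastic volatility

For each $n$ let

$$dX_u=\sigma_u\nu_u\,dB_u,$$

where $B$ is an $(\mathcal F_u)$-Brownian motion, $\nu_u^2=2$ in sessions, and $\nu_u^2=2f$ at night. Thus $f\ge0$ is the ratio of overnight variance to session variance. The process $\sigma$ may depend on $n$. It is adapted and càdlàg, with values in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. Let $k=k_n$ and

$$\mathrm{osc}_t=\sup\{|\sigma_u-\sigma_{t-1}|:\ \max(-\tfrac12,\,t-k-1)\le u\le t\}.$$

We assume

$$k\to\infty,\qquad k/n\to0,\qquad \frac1n\sum_{t=1}^nE\,\mathrm{osc}_t\to0.\tag{6}$$

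After rescaling, this covers infill asymptotics for a continuous volatility bounded above and below, with arbitrary leverage. Put

$$q=\frac{25\pi\ln2}{64}-\frac23=0.18395\ldots,\qquad \kappa(f)=\frac1{(1+f)^2}\Big\{\frac19+\frac{2q}3+\frac{12(f+q)^2}{7-12q}-f^2\Big\}.$$

**Theorem 3.** *For every $\varepsilon>0$ there is $M_0=M_0(\varepsilon,f,\underline\sigma,\overline\sigma)$ such that, for each fixed $M\ge M_0$, the estimator (2)–(3) satisfies under (6)*

$$\limsup_{n\to\infty}\frac{E(\hat V_n-V_n)^2}{E(RV_n-V_n)^2}\le\kappa(f)+\varepsilon .$$

We have $\kappa(0)=0.318\ldots$, $\kappa(\frac14)=0.411\ldots$, and $\kappa(f)<1$ for $f\le2.6$. A single estimator therefore has the guarantee of Theorem 1 and also improves on closing prices in these models, even when most of the variance accrues overnight.

For $f=0$ the realized range attains the smaller ratio $0.20$ [3]. It is, however, inconsistent when $f>0$, and also in the example of Remark 1.

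## 5 The structure of model-free estimators

Resting orders are the only source of unbiased estimators. To state this, suppose that $X_0=0$ and that the opening price $x=X_{n+1/2}$ of day $n+1$ is observed as well.

**Theorem 4.** *Let $T(I_1,\dots,I_n,x)$ be continuous. Suppose that $ET=E[X]_{n+1/2}$ for every bounded continuous martingale $X$ with $X_0=0$. Then there are a constant $b_0$ and functions $F_t(z)=F_t(I_1,\dots,I_{t-1};z)$, continuous in $z$, such that*

$$T=\sum_{t=1}^nv_t+(x-b_n)^2-b_0^2 .$$

*Here $b_t$ and $v_t$ are given by (2) with $dF_t(z)$ in place of $\mu_t(z)\,dz$, and the integrals are defined by integration by parts.*

If the price moves only at night, then $b_n=b_0$ and $T=x^2-2b_0x$. For Brownian nights the mean squared error of $T$ is at least of order $n^2$. Some condition such as (N) is therefore unavoidable for these estimators.

The state $b_t$ in (2) depends on the whole past. The next result shows that a fixed window cannot take its place, even for night-free prices.

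**Theorem 5.** *Let $\varphi$ be a continuous function of $j+1$ intervals that is invariant under their common translations. There is a night-free continuous martingale, whose daily increment paths are bounded, stationary and ergodic, such that*

$$\frac1n\sum_{t=j}^n\varphi(I_{t-j},\dots,I_t)\qquad\text{and}\qquad\frac{V_n}n$$

*converge almost surely to different limits.*

This covers Parkinson's estimator and every continuous function of $r_{t-j+1},\dots,r_t$. In particular it covers the volatility forecast of every Int-ARCH model of [17] with fixed coefficients. On the same martingale, Theorem 1 shows that $\hat V_n/n$ converges at the root-$n$ rate.

## 6 Conclusion

For estimating the quadratic variation of a martingale under (N), discarding opening and closing prices costs at most a constant factor in risk. In standard volatility models the intervals do better than the closes. Both the centers and the lengths are used, and they must be combined recursively. By (4), a forecast of $v_{t+1}+\dots+v_{t+h}$ is also a forecast of the true $h$-day variance, up to two boundary terms. This makes $v_t$ a natural input for GARCH-type models of interval data.

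We have not optimized the constants in Theorems 1 and 2, and we do not claim that $\kappa(f)$ is the best possible ratio. Drift, jumps within sessions and microstructure noise are not treated.

## 7 Appendix

The letter $K$ denotes constants that may change from line to line. Lemmas 1–3 are stated and proved in Section 7.6.

### 7.1 Proof of Theorem 1

(i) By Lemma 1, $b$ is continuous and of finite variation. Itô's formula gives

$$Y_t^2-Y_{t-1}^2=2\int_{t-1}^tY_{u-}\,dX_u+[X]_t-[X]_{t-1}-2\int_{t-1}^tY_u\,db_u .$$

Again by Lemma 1,

$$2\int_{t-1}^tY_u\,db_u=2\int_{t-1}^t(X_u-b_{t-1})\,db_u-(b_t-b_{t-1})^2=v_t .$$

Summing over $t$ proves (4). Since $\sup_u|Y_u|\in L^4$ and $V_n\in L^2$, the integral is a square-integrable martingale.

(ii) We apply Lemma 2 with

$$\xi_t=X_t-X_{t-1},\quad \zeta_t=b_t-b_{t-1},\quad Q_t=G_t,\quad d_t=Ms_t+G_t+R_t,\quad Z=X.$$

For $z\in I_t$ we have $|z-b_{t-1}-Y_{t-1}|\le G_t+R_t$. Hence, if $|Y_{t-1}|>d_t$, the schedule equals $M\operatorname{sign}Y_{t-1}$ on all of $I_t$, as the lemma requires. Its other hypotheses are immediate.

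Jensen's inequality gives $\sum_{t=1}^ns_t^4\le\sum_{t=0}^nR_t^4$. Also $|Y_0|\le R_0$ and $EG_t^4\le\Gamma^4ER_t^4$. Lemma 2(b) therefore yields

$$EY_0^4+EY_n^4+E\int_0^nY_{u-}^2\,d[X]_u\le K\sum_{t=0}^nER_t^4 .$$

Together with (4), this proves the first inequality for both estimators.

For the second inequality, let $J_t=X_{t-1/2}-X_{t-1}$ and $W_t=X_t-X_{t-1/2}$. We use the Itô isometry, drop the nights, and apply Itô's formula to the fourth power:

$$E(RV_n-V_n)^2\ge4\sum_tE\int_{t-1/2}^t(X_u-X_{t-1})^2\,d[X]_u=\frac23\sum_tE\big[(J_t+W_t)^4-J_t^4\big].$$

Now $EJ_t^3W_t=0$, and $6J^2W^2+4JW^3+W^4\ge W^4/3$ for all real $J,W$. So the right side is at least $\frac29\sum_tEW_t^4$. Doob's inequality gives $ER_t^4\le16(4/3)^4EW_t^4$, which completes the proof. ∎

### 7.2 Proof of Theorem 2

Extend $a$ to continuous time by Lemma 1, applied to $X'$ with the constant schedule $e_t$. Extend $a'$ in the same way, using $X$ and $e_t'$. Then

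$$\int_{t-1}^tX'\,da=e_tR_t'm_t',\qquad\int_{t-1}^tX\,da'=e_t'R_tm_t .$$

Since $UU'-aa'=XX'-aX'-a'X$, integration by parts gives

$$d(UU'-aa')=U_-\,dX'+U'_-\,dX+d[X,X']-X'\,da-X\,da' .$$

The $t$-th term of $\hat C_n$ equals $e_tR_t'm_t'+e_t'R_tm_t-(a_ta_t'-a_{t-1}a_{t-1}')$. Therefore

$$\hat C_n+U_nU_n'-U_0U_0'=C_n+\int_0^nU_-\,dX'+\int_0^nU'_-\,dX .$$

Both integrals are square-integrable martingales, which proves unbiasedness.

Next apply Lemma 2 to $U$, with $M=1$, with $R_t'$ in the role of $R_t$, and with

$$\xi_t=X_t-X_{t-1},\quad\zeta_t=e_tR_t',\quad Q_t=G_t+G_t'+R_t,\quad d_t=R_{t-1},\quad Z=X'.$$

If $|U_{t-1}|>R_{t-1}$, then $e_t=\operatorname{sign}U_{t-1}$, because $|X_{t-1}-m_{t-1}|\le R_{t-1}$. Condition (5) supplies the moment bound on $Q_t$. Hence

$$EU_0^4+EU_n^4+E\int_0^nU_-^2\,d[X']\le K\sum_{t=0}^nE(R_t^4+R_t'^4).$$

The same bound holds with the assets exchanged, and the theorem follows. ∎

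### 7.3 Proof of Theorem 3

*Step 1: one Brownian day without truncation.* Let $W$ be a standard Brownian motion. In this step $H_u,L_u,R_u,m_u$ denote its maximum, minimum, range and mid-range on $[0,u]$, and we omit the subscript when $u=1$. We use the known moments ([13], [7]; see also [9])

$$ER=\sqrt{8/\pi},\quad ER^2=4\ln2,\quad ER^3=\tfrac{\pi^2}3ER,\quad ER^4=9\zeta(3),\quad EH^2L^2=3-4\ln2 .$$

We have $Rm=(H^2-L^2)/2$, and $H$ has the law of $|W_1|$. Hence $E(Rm)^2=2\ln2$. The martingale $H_u^2W_u-\frac23H_u^3$ and symmetry give $E(W_1Rm)=\frac23EH^3=\frac23ER$.

Put $g=5/(4ER)$, so that $g^2=25\pi/128$, and let $\ell=g^2\ln2$. Then $q=2\ell-\frac23$, and

$$E(1-gR)^4=-4+24\ell-\tfrac53\pi^2g^2+9\zeta(3)g^4=0.187\ldots<(3/4)^4.\tag{7}$$

Consider a day with $\sigma\equiv1$, schedule $g(z-b_{t-1})$, and initial error $Y_{t-1}=y$. At the open the error is $y'\sim N(y,f)$. The night contributes $fy^2+f^2/2$ to $E\int Y^2\,d[X]$. After session variance $u\in[0,1]$ has accrued, the error is

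$$(1-gR_u)\,y'+W_u-gR_um_u .$$

By symmetry and scaling, its second moment is $\alpha(u)(y^2+f)+\beta(u)$, where

$$\alpha(u)=1-\tfrac52\sqrt u+4\ell u,\qquad\beta(u)=u-\tfrac53u^{3/2}+2\ell u^2 .$$

Direct integration gives

$$\int_0^1\alpha=\beta(1)=q,\qquad\int_0^1\beta=\frac q3+\frac1{18},\qquad1-\alpha(1)=\frac76-2q>0 .$$

Let $A=(f+q)/(1-\alpha(1))$. With this choice the terms in $y^2$ cancel, and for every $y$

$$E\Big[\int_{t-1}^tY^2\,d[X]+AY_t^2\Big]-Ay^2=\frac q3+\frac1{18}+\frac{(f+q)^2}{1-\alpha(1)}-\frac{f^2}2=:c.\tag{8}$$

Note that $4c=2(1+f)^2\kappa(f)$.

*Step 2: good days.* Return to the model of Section 4. For $\eta>0$ define

$$\Lambda_t=A\sigma_t^2Y_t^2+\eta Y_t^4,\qquad D_t=E_{t-1}\Big[\int_{t-1}^tY^2\,d[X]+\Lambda_t\Big]-\Lambda_{t-1}.$$

Put $g_t=\sigma_{t-1}/s_t$. Call day $t$ *good* if $E_{t-1}\mathrm{osc}_t\le\vartheta$ and $|g_t-g|\le\vartheta$. This event belongs to $\mathcal F_{t-1}$. We claim that $\eta$, $\vartheta$ and $M_0$ can be chosen so that

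$$D_t\le(c+2\varepsilon)\sigma_{t-1}^4\quad\text{on good days, for all }M\ge M_0.\tag{9}$$

Condition on $\mathcal F_{t-1}$, rescale so that $\sigma_{t-1}=1$, and write $y=Y_{t-1}$. All conditional moments of $G_t$ and $R_t$ are bounded by constants. By the Itô isometry and Doob's inequality, as $\vartheta\to0$ the day's increment path converges to that of Step 1, in supremum norm and in conditional probability. The convergence is uniform over good days. By (7), for small $\vartheta$ we have $\|1-g_tR_t\|_4\le\frac34$ in the conditional norm.

In the rest of this step $K$ does not depend on $M$. Since $|\psi(x)|\le|x|$,

$$\sup_{t-1\le u\le t}|Y_u|\le K(1+|y|)(1+G_t+R_t)^2.\tag{10}$$

Since $\psi$ is 1-Lipschitz,

$$|Y_t-y+R_t\psi(g_ty)|\le(G_t+R_t)(1+g_tR_t).$$

Write $\psi(g_ty)=\theta g_ty$ with $\theta\in(0,1]$. Then $y-R_t\psi(g_ty)=y\{1-\theta+\theta(1-g_tR_t)\}$, and therefore

$$\|Y_t\|_4\le|y|-\tfrac14\min(|y|,M/g_t)+K.\tag{11}$$

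The same argument applies to the day of Step 1, with $M=\infty$. For that day it gives $EY_t^4-y^4\le K_0$ for all $y$, where $K_0>0$ is a constant. Fix $\eta=\varepsilon/K_0$.

When $|y|$ and $M$ exceed suitable constants, (11) gives $\|Y_t\|_4\le|y|-1$, and so $E_{t-1}Y_t^4\le y^4-|y|^3$. With (10), this implies $D_t\le K(1+y^2)-\eta|y|^3$. Hence $D_t\le0$ for $|y|\ge y_0$, where $y_0$ does not depend on large $M$ or small $\vartheta$.

For $|y|\le y_0$, the truncation in (3) is inactive unless $g_t(y_0+G_t+R_t)>M$. Without truncation, the path of $Y$ is a continuous function of $y$, $g_t$ and the increment path. The bound (10) provides uniform integrability. As $\vartheta\to0$ and $M\to\infty$, the quantity $D_t$ thus converges to its value for the day of Step 1, uniformly in $|y|\le y_0$. By (8) that value is at most $c+\eta K_0=c+\varepsilon$. This proves (9).

*Step 3: the other days.* Fix $M\ge M_0$. Constants may now depend on $M$. By the BDG inequalities, $E_{t-1}R_t$ is bounded below, so the moment hypothesis of Lemma 2 holds for every $p$. Lemma 2(a), with the choices of Section 7.1, gives on every day

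$$D_t\le K(1+y^2+s_t^4)-|y|^3/K\le K'(1+s_t^4).$$

Let $R_i^B$ be the range of $\int\nu\,dB$ over session $i$. These variables are independent copies of the Brownian range, and

$$E|R_i-\sigma_{i-1}R_i^B|\le K(E\,\mathrm{osc}_i)^{1/2}.$$

For $t>k$ it follows that

$$E\big|s_t-\sigma_{t-1}/g\big|\le K\Big\{k^{-1/2}+(E\,\mathrm{osc}_t)^{1/2}+\frac1k\sum_{i=t-k}^{t-1}(E\,\mathrm{osc}_i)^{1/2}\Big\}.$$

By (6) and Markov's inequality, the expected number of days that are not good is $o(n)$. Since $Es_t^8\le K$, these days contribute $o(n)$ to $\sum_tED_t$. Summing over all days and using $\Lambda_n\ge0$, we obtain

$$E\int_0^nY^2\,d[X]\le(c+2\varepsilon)\sum_{t=1}^nE\sigma_{t-1}^4+o(n).$$

Lemma 2(a) with $p=6$ gives $EY_n^6\le Kn$, and hence $EY_n^4=o(n)$. Thus (4) yields

$$E(\hat V_n-V_n)^2\le4(c+2\varepsilon)\sum_tE\sigma_{t-1}^4+o(n).$$

Finally, the daily errors of $RV_n$ are martingale differences. Freezing $\sigma$ on each day and using (6) gives

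$$E(RV_n-V_n)^2=2(1+f)^2\sum_tE\sigma_{t-1}^4+o(n).$$

The limit superior of the ratio is at most $\kappa(f)+4\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### 7.4 Proof of Theorem 4

The function $\Phi=T-x^2$ has mean zero under every martingale in the statement, so Lemma 3 applies. Every sequence of intervals is produced by some continuous path. Define

$$\Phi_t(I_1,\dots,I_t,x)=\Phi(I_1,\dots,I_t,\{x\},\dots,\{x\},x).$$

During the night after day $t$, run a Brownian motion from $x$ until it reaches $x\pm h$, and then freeze the price. Lemma 3 shows that $\Phi_t$ has the midpoint property in $x$. It is therefore affine in $x$. Its slope $\beta_t$ is continuous in the intervals, and $\Phi_0(x)=\beta_0x$.

Fix $I_1,\dots,I_{t-1}$ and suppress them from the notation. For $I_t=[L,H]$ write $\beta(L,H)=\beta_t$, and let $P^+(L,H)$ and $P^-(L,H)$ be the values of $\Phi_t$ at $x=H$ and $x=L$. Then $P^\pm(z,z)=\Phi_{t-1}(z)$.

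Suppose that part of session $t$ has covered $[L,H]$, with $R=H-L>0$, and that the price stands at $H$. Run a Brownian motion until it reaches $H+h$ or falls $R$ below its running maximum. The low does not change. The rise of the maximum before such a fall is exponential with mean $R$ [8]. By Lemma 3,

$$P^+(L,H)=\int_0^he^{-u/R}\Big\{\frac{P^+(L,H+u)}R-\beta(L,H+u)\Big\}du+e^{-h/R}P^+(L,H+h).$$

This shows that $P^+(L,H+h)$ is differentiable in $h$, and differentiation gives $\partial_HP^+=\beta$. By symmetry, $\partial_LP^-=\beta$. Hence

$$P^+=\Phi_{t-1}(L)+\int_L^H\beta(L,u)\,du,\qquad P^-=\Phi_{t-1}(H)-\int_L^H\beta(u,H)\,du.\tag{12}$$

Since $P^+-P^-=(H-L)\beta$, the function $\tilde\beta=\beta-\beta_{t-1}$ satisfies

$$(H-L)\,\tilde\beta(L,H)=\int_L^H\{\tilde\beta(L,u)+\tilde\beta(u,H)\}\,du.\tag{13}$$

Dividing by $H-L$ and letting $H\downarrow L$ gives $\tilde\beta(z,z)=0$. Now apply $\partial_L\partial_H$ to (13), in the sense of distributions on $\{L<H\}$. The terms $\partial_L\tilde\beta-\partial_H\tilde\beta$ appear on both sides and cancel, leaving $\partial_L\partial_H\tilde\beta=0$. So the rectangular increments of $\tilde\beta$ vanish, and by continuity

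$$\tilde\beta(L,H)=\tilde\beta(L,z)+\tilde\beta(z,H),\qquad L\le z\le H.$$

Consequently $\tilde\beta(L,H)=-2\{F_t(H)-F_t(L)\}$ for a continuous function $F_t$.

Insert this in $\Phi_t(x)=P^++\beta\,(x-H)$ and use (12). The result is

$$\Phi_t(x)=\Phi_{t-1}(x)-2\int_{I_t}(x-z)\,dF_t(z).$$

With $b_t=-\beta_t/2$, summation gives

$$T=x^2-2b_nx+2\sum_t\int_{I_t}z\,dF_t(z).$$

By (2), $\sum_tv_t=2\sum_t\int_{I_t}z\,dF_t(z)-b_n^2+b_0^2$. This is the stated form. ∎

### 7.5 Proof of Theorem 5

For martingales of the stated kind both limits exist and are constant, by the ergodic theorem. Suppose that they always agree. The constant martingale shows that $\varphi$ vanishes when all its arguments are the same single point.

*Step 1: reduction to unbiasedness.* Take a continuous night-free path on $[0,N]$ that starts at $o$ and ends at $x$. Extend it as a constant on both sides. Then

$$S=\sum_{t\in\mathbb Z}\varphi(I_{t-j},\dots,I_t)$$

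has finitely many nonzero terms. Define

$$\Phi_N(o;I_1,\dots,I_N,x)=S-x^2+o^2 .$$

Appending the day $\{x\}$ does not change this value.

Let $X$ be a bounded night-free continuous martingale on $[0,N]$ that starts at $o$. Concatenate independent copies of its increments, separated by $j$ constant days. Shift the result by a uniformly chosen phase in $\{0,\dots,N+j-1\}$, known at the start. This is a martingale of the kind in the theorem.

No window of $j+1$ days meets two copies. By the strong law, the two limits are $ES/(N+j)$ and $(EX_N^2-o^2)/(N+j)$. Hence $E\Phi_N=0$ for every such $X$, and Lemma 3 applies.

*Step 2: two different pasts.* Compare the past $o=0$, $I_1=[-2,2]$ with its translate $o=1$, $I_1=[-1,3]$. Put $J_1=[-1,2]$. Let $J_2,\dots,J_N$ be intervals, each meeting its predecessor, and let $x\in J_N$. Either past can be continued by a night-free path with these intervals and final value $x$. Let $\Delta_N(J_2,\dots,J_N,x)$ be the value of $\Phi_N$ for the first past minus its value for the second.

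We claim that $\Delta_N$ does not depend on $x$, for $1\le N\le j+1$, and argue by backward induction. Windows that distinguish the two pasts end by day $j+1$, and $x$ enters $S$ only through the days after $N$. So the claim holds for $N=j+1$.

Assume the claim for $N+1$ and fix $J_2,\dots,J_N$. For intervals $I$ meeting $J_N$, put

$$\Psi(I)=\Delta_{N+1}(J_2,\dots,J_N,I,\cdot).$$

This function is continuous. Let $W$ be a Brownian motion started at $x\in J_N$, and let $W[0,u]$ be the interval it covers by time $u$. Apply Lemma 3 to both pasts and subtract. This gives

$$E\Psi(W[0,\tau])=\Psi(\{x\})$$

for every stopping time $\tau$ dominated by the exit time of a bounded interval.

Thus $\Psi(W[0,u])$ is a continuous local martingale in the Brownian filtration, and its quadratic variation is absolutely continuous. It is also locally constant whenever $W$ is strictly between its running extremes, which is the case for almost every $u$. Its quadratic variation therefore vanishes, so it is constant.

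By continuity and the full support of Wiener measure, $\Psi(I)=\Psi(\{x\})$ for every interval $I$ containing $x$. In particular,

$$\Delta_N(J_2,\dots,J_N,x)=\Psi(\{x\})=\Psi(J_N),$$

which does not depend on $x$. The claim follows.

*Step 3: the contradiction.* Let $S_1(x)$ be the value of $S$ for $N=1$, the first past, and final value $x\in[-2,2]$. Once the session has covered $[-2,2]$, run a Brownian motion from an interior point $x$ until it reaches $x\pm h$, with $h$ small. Lemma 3 shows that $S_1(x)-x^2$ is affine. By translation invariance,

$$\Delta_1(x)=S_1(x)-S_1(x-1)-1 .$$

This has slope $2$ on $J_1$, contrary to Step 2. ∎

### 7.6 Lemmas

**Lemma 1.** *Let $\mu$ be a schedule. For $u$ in session $t$, let $[L(u),H(u)]$ be the interval covered so far in that session, and put*

$$b_u=b_{t-1}+\int_{L(u)}^{H(u)}\mu_t(z)\,dz .$$

*Keep $b$ constant at night. Then $b$ is adapted, continuous and of finite variation, and*

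$$\int_{t-1}^tX_u\,db_u=\int_{I_t}z\,\mu_t(z)\,dz .$$

*Proof.* The processes $H(u)$ and $L(u)$ are continuous and monotone, and both start at the opening price. Hence $db=\mu_t(H)\,dH-\mu_t(L)\,dL$. We have $X=H$ on the support of $dH$, and $X=L$ on the support of $dL$. Substituting $z=H(u)$ and $z=L(u)$ gives the integrals of $z\mu_t(z)$ over the parts of $I_t$ above and below the opening price. ∎

**Lemma 2.** *Let $p\ge4$ be even. Let $Y_t,\xi_t,\zeta_t$ and $R_t,Q_t,d_t\ge0$ be adapted sequences in $L^p$ such that*

$$Y_t=Y_{t-1}+\xi_t-\zeta_t,\qquad E_{t-1}\xi_t=0,\qquad|\xi_t|\le Q_t+R_t,\qquad|\zeta_t|\le MR_t .$$

*Assume that $E_{t-1}Q_t^p\le(\Gamma E_{t-1}R_t)^p$, and that $\zeta_t=MR_t\operatorname{sign}Y_{t-1}$ on $\{|Y_{t-1}|>d_t\}$. Then the following hold, with $K=K(p,M,\Gamma)$.*

*(a) For every $t$,*

$$E_{t-1}Y_t^p\le Y_{t-1}^p-M|Y_{t-1}|^{p-1}E_{t-1}R_t+KE_{t-1}(R_t^p+d_t^p).$$

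*(b) Let $p=4$. Suppose that $Y$ extends to an adapted càdlàg process and that $Z$ is a martingale. Suppose also that $|Y_u-Y_{t-1}|$ and $|Z_u-Z_{t-1}|$ are at most $Q_t+(1+M)R_t$ on day $t$. Then*

$$EY_n^4+E\int_0^nY_{u-}^2\,d[Z]_u\le K\Big\{EY_0^4+\sum_{t=1}^nE(R_t^4+d_t^4)\Big\}.$$

*Proof.* Write $y=Y_{t-1}$, $\bar R=E_{t-1}R_t$ and $N_t=Q_t+(1+M)R_t$. The binomial theorem gives

$$Y_t^p\le y^p+py^{p-1}(\xi_t-\zeta_t)+K(y^{p-2}N_t^2+N_t^p).$$

The hypothesis on $\zeta_t$ gives

$$y^{p-1}\zeta_t\ge M|y|^{p-1}R_t-2Md_t^{p-1}R_t .$$

For $x\ge0$ and $\varepsilon>0$ we have $y^{p-2}x^2\le\varepsilon|y|^{p-1}x+\varepsilon^{2-p}x^p$. Use this with $x=R_t$ and with $x=\bar R$, and recall that $E_{t-1}Q_t^2\le\Gamma^2\bar R^2$. We obtain

$$y^{p-2}E_{t-1}N_t^2\le K\varepsilon|y|^{p-1}\bar R+K\varepsilon^{2-p}E_{t-1}R_t^p.\tag{14}$$

Moreover $E_{t-1}N_t^p\le KE_{t-1}R_t^p$ and $d_t^{p-1}R_t\le d_t^p+R_t^p$. Taking conditional expectations and choosing $\varepsilon$ small proves (a).

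For (b), summing (a) bounds $EY_n^4+M\sum_tE|Y_{t-1}|^3R_t$ by the right side of the claim. By (14) with $\varepsilon=1$, the sum $\sum_tEY_{t-1}^2N_t^2$ obeys the same bound.

Let $\Delta=[Z]_t-[Z]_{t-1}$. Then $E_{t-1}\Delta\le E_{t-1}N_t^2$, and the BDG inequality gives $E\Delta^2\le KEN_t^4$. By the Cauchy–Schwarz inequality,

$$E\int_{t-1}^tY_{u-}^2\,d[Z]_u\le2EY_{t-1}^2\Delta+2EN_t^2\Delta\le2EY_{t-1}^2N_t^2+KER_t^4 .$$

Summing over $t$ proves (b). ∎

**Lemma 3.** *Consider the bounded continuous martingales on $[0,u_1]$ that start at a fixed point $o$: either all of them, or only the night-free ones. Let $\Phi$ be a continuous function of the session intervals and the final value, with mean zero under every martingale in the chosen class.*

*Let $\omega$ be a continuous path on $[0,u_0]$ that starts at $o$. Let $Z$ be a bounded continuous martingale on $[u_0,u_1]$ that starts at $\omega(u_0)$. In the second case, assume that both are night-free. Then the mean of $\Phi$ along $\omega$ followed by $Z$ equals the value of $\Phi$ along $\omega$ followed by a constant path.*

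*Proof.* On $[0,u_0]$ run a Brownian motion from $o$, frozen at night in the second case, and stopped when it leaves a large bounded interval. The event $\Omega_\varepsilon$ that it stays within $\varepsilon$ of $\omega$ has positive probability.

Consider two continuations. The first is constant. The second follows the increments of an independent copy of $Z$ on $\Omega_\varepsilon$, and is constant elsewhere. Both resulting martingales belong to the class, so the difference of the two values of $\Phi$ has conditional mean zero given $\Omega_\varepsilon$. Let $\varepsilon\to0$ and use the uniform continuity of $\Phi$ on bounded sets. ∎

In the applications, $Z$ is a Brownian motion stopped at an almost surely finite time up to which it stays bounded. A deterministic time change compresses it into the remainder of a session or a night.
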